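\documentclass[11pt, a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}

\newcommand{\eps}{\epsilon}
\newcommand{\real}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\alg}{\textup{\texttt{AGP-opt}}}
\newcommand{\head}[1]{\par\vspace{2mm}\noindent{\bf #1}}
\newcommand{\boxit}[1]{\begin{center}\fbox{\begin{minipage}{0.95\linewidth}#1\end{minipage}}\end{center}}

\title{Learning with Adversarial Gradient Perturbations: \\ A Proof from a Single Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A client in distributed learning may distort its gradients to keep its data private, promising only that the distortion has norm at most $\eps$. Sangsiri and Tao proved that, on a convex and $L$-smooth objective with minimizer $w^*$, gradient descent with an early exit still reaches every sub-optimality gap $\tau \ge 5\eps\norm{w^*}$, with explicit bounds on the number of iterations and on the norms of the query points. We prove their theorem in less than a page, for the same algorithm and with the same constants. The gap is read off from one iteration, selected by an extremal rule. This removes both the potential function of the original proof and the induction that keeps its iterates close to $w^*$.
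\end{abstract}

\section{Introduction} \label{sec:intro}

A server that trains a model on other people's data cannot count on receiving true gradients, because the data owners have reason to disguise them. Sangsiri and Tao \cite{st26} studied the worst case of this situation, where the server knows how large the distortion can be but nothing else about it. They named the problem {\em distributed learning with adversarial gradient perturbations} (DLAGP).

Formally, client $i \in \{1, \dots, n\}$ owns a function $\ell_i : \real^d \to \real$ that is convex and $L$-smooth.\footnote{That is, its gradient is $L$-Lipschitz. Norms are Euclidean throughout.} The objective $f = \frac{1}{n}\sum_{i=1}^n \ell_i$ is assumed to attain its minimum. Its minimizer of least norm is denoted by $w^*$, and a bound $R \ge \norm{w^*}$ is available. In a {\em query}, the server names a client $i$ and a point $w$, and receives a vector of the client's choosing within distance $\eps$ of $\nabla \ell_i(w)$. The server wants a point $w$ whose {\em sub-optimality gap} $f(w) - f(w^*)$ is at most a target $\tau > 0$. Two questions are posed in \cite{st26}:
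\begin{itemize}
    \item {\bf Q1:} Which targets $\tau$ can be met?
    \item {\bf Q2:} How many queries does it take to meet them?
\end{itemize}
All the positive answers in \cite{st26} rest on that paper's main theorem, its Theorem 3, which analyzes a variant of gradient descent called \alg. The proof there passes through a technical lemma, which is in turn derived from five further lemmas.

\head{Our Results and Implications.} This paper gives a simpler proof of that theorem.
\begin{itemize}
    \item {\bf The proof ---} We look at the last iteration where the squared distance to $w^*$ lies on or below the straight line that falls from $\norm{w^*}^2$ to $0$ over the iteration budget. At that iteration the distance is small, and it is about to decrease by little, if at all. These two facts bound the two terms in the one-step estimate of the gap, so nothing has to be accumulated along the trajectory. The same estimate also bounds the norms of the iterates. Section~\ref{sec:alg} contains the entire argument and assumes no result of \cite{st26}.

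    \item {\bf Answers for Q1 and Q2 ---} As the theorem is unchanged, so are its consequences: every $\tau \ge 5\eps R$ can be met, and for $\tau \ge 5.01\,\eps R$ a randomized server needs a number of queries independent of $n$ and $d$. Section~\ref{sec:dl} recalls the reductions.
\end{itemize}

\section{Related Work} \label{sec:related}

For exact gradients, the usual proofs of the $O(1/K)$ rate of gradient descent either telescope a one-step inequality or track a potential function; see \cite{bg17,gg23}. We obtain our one-step inequality in the textbook way, by adding a convexity estimate to a descent estimate, as in \cite[Theorem 1]{pztt26}. The perturbed inequality itself is not new: it is Lemma 10 of \cite{st26}.

Deterministic gradient errors also have a long history; see \cite{bcs26,dgn14,slb11} and the references therein. Polyak, Kuruzov, and Stonyakin \cite{pks22} stop gradient descent once the reported gradient is comparable to the noise, and analyze this rule under the Polyak--{\L}ojasiewicz condition. Vasin et al.\ \cite{vgds21} treat convex functions on unbounded domains, and show that the trajectory of an accelerated method stays bounded until their stopping rule fires. Our estimate \eqref{eqn:convex} appears in their Claim 4.2. To our knowledge, the only previous proof of the theorem considered here is the one in \cite{st26}, with which we compare in Section~\ref{sec:discussion}.

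The closest relative of our selection rule is a classical dichotomy for subgradient methods: each iterate is either nearly optimal or followed by a definite decrease in the squared distance to the optimum, and such decreases cannot go on for long \cite{nb01,s85}. The dichotomy has also been used in the presence of errors \cite{nb10,z16}. What we add is a choice of iteration that supplies, at the same time, the distance bound needed for the error term.

\section{Foundation: The Proof with One Client} \label{sec:one}

In this section $f : \real^d \to \real$ is convex and $L$-smooth, and is accessed through an {\em $\eps$-AGP oracle}. On input $w$, the oracle returns any vector within distance $\eps \ge 0$ of $\nabla f(w)$, possibly depending on the whole history. We need two standard inequalities, valid for all $x, y \in \real^d$:
\begin{equation} \label{eqn:basic}
    0 \;\le\; f(y) - f(x) - \ip{\nabla f(x)}{y - x} \;\le\; \frac{L}{2}\norm{y - x}^2 .
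\end{equation}
The left one is convexity. The right one holds because the middle expression equals the integral of $\ip{\nabla f(x + s(y-x)) - \nabla f(x)}{y-x} \le sL\norm{y-x}^2$ over $s \in [0,1]$.

\subsection{The Algorithm and Its Analysis} \label{sec:alg}

The algorithm of Sangsiri and Tao is as follows.

\begin{tabbing}
\hspace{5mm} \= \hspace{5mm} \= \hspace{5mm} \= \kill
\> {\bf algorithm AGP-opt} $(K)$ \\
\> 1. \> $w_0 \leftarrow \mathbf{0}$, $k \leftarrow 0$ \\
\> 2. \> {\bf while} $k < K$ {\bf do} \\
\> 3. \>\> $g_k \leftarrow$ the oracle's answer at $w_k$ \\
\> 4. \>\> {\bf if} $\norm{g_k} < 4\eps$ {\bf then return} $w_k$ \\
\> 5. \>\> $w_{k+1} \leftarrow w_k - g_k/(2L)$ \\
\> 6. \>\> $k \leftarrow k+1$ \\
\> 7. \> {\bf return} $w_k$
\end{tabbing}

\boxit{
\begin{theorem}[Theorem 3 of \cite{st26}] \label{thm:main}
Suppose that $f$ is convex and $L$-smooth, with a minimizer $w^*$ of norm at most $R$. Given a target $\tau \ge 5\eps\norm{w^*}$, run \alg{} with
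\begin{equation} \label{eqn:K}
    K = \min\{5LR^2/(4\tau),\; LR/(4\eps)\}.
\end{equation}
Then the output $w$ obeys $f(w) - f(w^*) \le \tau$, and $\norm{w_k} \le (17/8)R$ whenever Line 3 is executed.
\end{theorem}
}

Two remarks on the statement precede the proof.
\begin{itemize}
    \item We take $L, R, \tau > 0$; if $R = 0$, the starting point is already optimal. For $\eps = 0$, the second term of \eqref{eqn:K} is read as $+\infty$.
    \item $K$ need not be an integer, and the proof does not round it.
\end{itemize}

\head{Proof of Theorem~\ref{thm:main}.} Write
\[
    \Delta_k = f(w_k) - f(w^*), \qquad r_k = \norm{w_k - w^*}, \qquad D = r_0 = \norm{w^*}.
\]
Call $k$ {\em queried} if Line 3 is executed with this index. For a queried $k$, convexity and the oracle's guarantee give
\begin{equation} \label{eqn:convex}
    \Delta_k \le \ip{\nabla f(w_k)}{w_k - w^*} \le \ip{g_k}{w_k - w^*} + \eps r_k .
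\end{equation}
If Line 5 is executed as well, then $\eps \le \norm{g_k}/4$, so $\ip{\nabla f(w_k)}{g_k} \ge \norm{g_k}^2 - \eps\norm{g_k} \ge \frac{3}{4}\norm{g_k}^2$. The upper bound in \eqref{eqn:basic} then shows that the gap does not increase:
\begin{equation} \label{eqn:descent}
    \Delta_{k+1} - \Delta_k \le -\frac{\ip{\nabla f(w_k)}{g_k}}{2L} + \frac{\norm{g_k}^2}{8L} \le -\frac{\norm{g_k}^2}{4L}.
\end{equation}
By Line 5, $L(r_k^2 - r_{k+1}^2) = \ip{g_k}{w_k - w^*} - \norm{g_k}^2/(4L)$. Hence the sum of \eqref{eqn:convex} and \eqref{eqn:descent} reads
\begin{equation} \label{eqn:step}
    \Delta_{k+1} \le \eps r_k + L(r_k^2 - r_{k+1}^2).
\end{equation}

\vspace{1mm}\noindent{\em The gap.} Let $j$ be the largest queried index with
\begin{equation} \label{eqn:line}
    r_j^2 \le (1 - j/K)\, D^2 .
\end{equation}
It exists because $0$ qualifies, and it satisfies $r_j \le D$. If Line 4 returns $w_j$, then \eqref{eqn:convex} gives $\Delta_j \le (\norm{g_j} + \eps)\, r_j \le 5\eps D \le \tau$. Otherwise $w_{j+1}$ is computed, and
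\[
    r_{j+1}^2 \ge (1 - (j+1)/K)\, D^2 .
\]
Indeed, if $j+1 < K$, then $j+1$ is queried and this follows from the maximality of $j$; if $j+1 \ge K$, the right side is at most $0$. Thus $r_j^2 - r_{j+1}^2 \le D^2/K$, and \eqref{eqn:step} yields
\[
    \Delta_{j+1} \le \eps D + \frac{LD^2}{K}
    = \eps D + \max\Big\{\frac{4\tau D^2}{5R^2},\, \frac{4\eps D^2}{R}\Big\}
    \le \frac{\tau}{5} + \frac{4\tau}{5} = \tau,
\]
where we used $D \le R$ and $\eps D \le \tau/5$. By \eqref{eqn:descent}, the gap of the output is at most $\Delta_{j+1}$.

\vspace{2mm}\noindent{\em The norms.} Since $\Delta_{k+1} \ge 0$, inequality \eqref{eqn:step} gives $r_{k+1}^2 \le r_k^2 + \eps r_k/L \le (r_k + \eps/(2L))^2$. Each step therefore adds at most $\eps/(2L)$ to the distance. A queried $k$ has $k\eps \le K\eps \le LR/4$, so
\[
    \norm{w_k} \le D + r_k \le 2D + k\eps/(2L) \le (17/8)R .
\]
Both claims of the theorem are proved. \qed

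\subsection{Discussion} \label{sec:discussion}

The difficulty in Theorem~\ref{thm:main} is a circularity. The error term $\eps r_k$ in \eqref{eqn:step} is at most $\eps D$ only as long as the iterate stays within distance $D$ of $w^*$, and the same term allows the iterate to drift away. Accumulating \eqref{eqn:step} over the run calls for a bound on $r_k$ at every step. Sangsiri and Tao obtain it by an induction up to the last time $K''$ at which the gap is at least $\eps D$, and they handle later times separately. They then make a second pass over the trajectory to show that the potential $Lr_k^2 + k(\Delta_k - \eps D)$ does not increase.

Our bound on the gap uses \eqref{eqn:step} once, at an index where $r_j \le D$ holds by definition. It does not matter how the distances behave before $j$ or after $j+1$. The table shows what becomes of the five lemmas in Appendix B of \cite{st26}.

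\begin{center}
\begin{tabular}{lp{0.46\linewidth}p{0.29\linewidth}}
\hline
In \cite{st26} & Content & In this paper \\
\hline
Lemma 7 & the gap decreases & kept, as \eqref{eqn:descent} \\
Lemma 8 & the distances are monotone up to $K''$ & not needed, by \eqref{eqn:line} \\
Lemma 9 & the potential is monotone & not needed, by \eqref{eqn:line} \\
Lemma 10 & inequality \eqref{eqn:step}, by an expansion around $w_{k+1}$ and a second use of smoothness & the sum of \eqref{eqn:convex} and \eqref{eqn:descent} \\
Lemma 11 & an exact step does not move away from $w^*$ & not needed, by $\Delta_{k+1} \ge 0$ \\
\hline
\end{tabular}
\end{center}

The intermediate result of \cite{st26} is retained too. The value \eqref{eqn:K} enters only in the final calculation of each part. For an arbitrary $K > 0$, the proof bounds the output's gap by $\eps D + \max\{4\eps D, LD^2/K\}$ and shows $r_{k+1} \le r_k + \eps/(2L)$. These are the two assertions of Lemma 4 of \cite{st26}.

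One may ask whether a general bound for inexact gradient descent would do instead. Applied with smoothness constant $2L$, Proposition 1 of Schmidt, Le Roux, and Bach \cite{slb11} bounds the gap of the average iterate after $k$ steps by $(L/k)(D + k\eps/L)^2$. For $D = R$, $\tau = 5\eps R$, and $k = K$, this equals $6.25\,\eps R$, and it is larger still if the algorithm exits earlier. Theorem~\ref{thm:main} is thus not a special case of that bound.

\section{DLAGP} \label{sec:dl}

For completeness, we derive the upper bounds for $n$ clients from Theorem~\ref{thm:main}. Both reductions are due to \cite{st26}. The impossibility results of that paper are independent of the theorem, and we do not revisit them. We may assume $\tau < LR^2/2$, because otherwise \eqref{eqn:basic} with $x = w^*$ shows that $\mathbf{0}$ meets the target. Under this assumption, the ceilings below affect only constant factors.

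\subsection{Answer for Q1}

The average $f$ of the $\ell_i$ is convex and $L$-smooth. By the triangle inequality, averaging the replies of all $n$ clients at a point implements an $\eps$-AGP oracle for $f$. Every $\tau \ge 5\eps R$ is therefore met with at most $n\lceil K \rceil = O(n \cdot \min\{LR^2/\tau, LR/\eps\})$ queries.

\subsection{Answer for Q2}

We use Hoeffding's inequality for vectors \cite[Theorem 3.5]{p94}: the average of $m$ independent zero-mean random vectors in $\real^d$, each of norm at most $b$, has norm above $t$ with probability at most $2\exp(-mt^2/(2b^2))$.

Suppose that $\tau \ge 5.01\,\eps R$, and fix a failure probability $\delta \in (0,1)$. Set
\[
    \eps' = \frac{\tau}{5R}, \qquad t = \eps' - \eps \ge \frac{\tau}{2505R}, \qquad B_0 = \max_i \norm{\nabla \ell_i(\mathbf{0})}, \qquad B = B_0 + \frac{17}{8}LR .
\]
Run \alg{} with $\eps'$ in place of $\eps$, so that $K = 5LR^2/(4\tau)$. At Line 3, average the replies of $m = \lceil 8(B/t)^2 \ln(2\lceil K \rceil/\delta) \rceil$ clients drawn independently and uniformly. Call $g_k$ {\em accurate} if $\norm{g_k - \nabla f(w_k)} \le \eps'$.

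Condition on a history in which $k$ is queried and $g_0, \dots, g_{k-1}$ are accurate. The norm bound for $w_k$ depends only on those answers, so $\norm{w_k} \le (17/8)R$, and smoothness gives $\norm{\nabla \ell_i(w_k)} \le B$ for all $i$. Apply Hoeffding's inequality with $b = 2B$. Except with probability $\delta/\lceil K \rceil$, the true gradients of the sampled clients average to within $t$ of $\nabla f(w_k)$, and then $g_k$ is accurate however the clients perturb them. A union bound over the first inaccurate answer shows that Theorem~\ref{thm:main} applies with probability at least $1-\delta$. The number of queries is at most
\[
    m \lceil K \rceil = O\Big(\frac{LR^4 (B_0 + LR)^2}{\tau^3} \log\frac{LR^2}{\tau\delta}\Big).
\]

\section{Conclusions}

We have proved the main theorem of Sangsiri and Tao, with all its constants, from one convexity estimate and one descent estimate. The guarantee on the gap comes from the last queried iteration that satisfies \eqref{eqn:line}, and the guarantee on the norms comes from the fact that gaps are nonnegative. It would be interesting to know whether a similar choice of iteration can replace the trajectory bounds used for accelerated methods under the same oracle.

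\end{document}
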